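# Near-optimal noise tolerance for gradient-free saddle point problems without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth stochastic saddle point problems (SPP) in dimension $d$, given by function values with adversarial error at most $\Delta$. The components are quasi-strongly monotone on average, with modulus $\mu$ and condition number $\kappa$, and the variance is bounded only at the solution. For mean squared accuracy $\varepsilon$, Statkevich et al. (2024) allow $\Delta$ of order $\mu\varepsilon/(\kappa d)$ and ask for the true limit. We show that, for polynomially many queries, the limit is

$$\frac{\mu\varepsilon}{\sqrt{d\min\{\kappa,d\}}}$$

up to logarithmic factors. This level is reached in $\mathcal O(\kappa\ln\frac1\varepsilon)$ iterations with $\tilde{\mathcal O}(d\kappa)+\mathcal O(d\sigma_*^2/(\mu^2\varepsilon))$ function values. Neither convexity nor concavity is assumed. The main tool is an extragradient method that learns a metric and randomizes its queries in it.

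## 1 Introduction

In black-box optimization a method sees only values of the objective, and these values may carry an error that repeated evaluation does not remove. Such methods are compared by the number $N$ of sequential iterations, the number $T$ of oracle calls, and the largest error $\Delta$ compatible with the target accuracy.

The third criterion is best understood for convex minimization. Belloni et al. (2015) tolerate an error of order $1/d$ times the target function gap, using approximately log-concave sampling. Risteski and Li (2016) found the threshold for Lipschitz convex functions. Pasechnyuk-Vilensky et al. (2026) proved impossibility bounds for smooth strongly convex functions and matched their $d^{-1/2}$ term by a two-point method. Loginov et al. (2026) treat higher smoothness. For convex-concave SPP, gradient-free methods were analysed by Sadiev et al. (2021) and Dvinskikh et al. (2022).

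A gradient-free method is usually built by inserting a gradient estimate into a first-order method that tolerates a bias of small norm. Statkevich et al. (2024) did this with the same-sample stochastic extragradient method (Mishchenko et al., 2020; Gorbunov et al., 2022). After their main result, Theorem 2, they pose two questions: whether the admissible noise can be increased, and beyond which level convergence is impossible.

We answer both, up to logarithms. For $\kappa\le d$, a sharper analysis through the norm of the bias is enough. For $\kappa\gg d$ it is not, and we use the fact that the bias is the gradient of a bounded function.

### 1.1 Contributions

- **A variable-metric extragradient method.** Algorithm 2 tolerates a bias whose potential is small, even when its norm is too large for the usual analysis (Theorem 2). This is the main new ingredient.
- **Larger admissible noise.** Theorem 3 raises the level of Statkevich et al. by a factor of order $\max\{\sqrt{\kappa d},\,\kappa/\ln^{3/2}(3\kappa)\}$, with the same order of iterations. We know of no earlier method reaching the level $\mu\varepsilon/d$, up to logarithms, on this non-monotone class.
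- **Optimality.** Theorem 4 shows that this level cannot be improved beyond logarithms, even for strongly-convex-strongly-concave problems. It adapts known hard instances to our model.

**Table 1.** Orders of magnitude, with $\mathcal L=\ln(R_0^2/\varepsilon)$ and $V=\sigma_*^2/(\mu^2\varepsilon)$. Minimization results are taken at function gap $\mu\varepsilon$.

| Result | Problem | $\Delta$ | $N$ | $T$ |
|---|---|---|---|---|
| Belloni et al. | convex minimization | $\mu\varepsilon/d$ | | $\tilde{\mathcal O}(d^{4.5})$ |
| Pasechnyuk-Vilensky et al. | strongly convex minimization | $\mu\varepsilon/\sqrt{\kappa d}$ | | $d^2\kappa^2R_0^2/\varepsilon$ |
| Statkevich et al. | stochastic SPP | $\mu\varepsilon/(\kappa d)$ | $\kappa\mathcal L$ | $d+\kappa\mathcal L+dV$ † |
| Theorem 3(a) | stochastic non-monotone SPP | $\mu\varepsilon/\sqrt{\kappa d}$ | $\kappa\mathcal L$ | $d\kappa\mathcal L+dV$ |
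| Theorem 3(b) | stochastic non-monotone SPP | $\mu\varepsilon/(d\ln^{3/2}(3\kappa))$ | $\kappa\mathcal L$ | $d\kappa\mathcal L^2+dV$ |

† As stated there. No algorithm attains this count; see Section 3.3.

### 1.2 Paper Organization

Section 2 develops two first-order methods with a biased oracle. Section 3 makes them gradient-free and states the main result and its converse. Section 4 lists what remains open. All proofs are in the Appendix.

### 1.3 Notations

Write $z=(x,y)\in\mathbb R^d$, $d=d_x+d_y$, $J=\operatorname{diag}(I_{d_x},-I_{d_y})$ and $\kappa=L/\mu$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|u\|_A^2=\langle u,Au\rangle$. For a random variable or vector $W$, put $\|W\|_{L^q}=(\mathbb E\|W\|^q)^{1/q}$. The notation $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithms. Constants are not optimized.

## 2 Stochastic gradient-based algorithms with bias

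### 2.1 Preliminaries

Let $\phi_\xi$ be a random $C^2$ function and $G_\xi=J\nabla\phi_\xi$. In Section 3, $\phi_\xi$ is a smoothed objective and $\varrho$ is the smoothing radius.

**Assumption 1.** Each $G_\xi$ is $L$-Lipschitz. There are $z^*\in\mathbb R^d$, $\varrho\ge0$, numbers $\alpha_\xi,\beta_\xi\in[0,L]$ and vectors $\zeta_\xi$ such that

$$\mathbb E\alpha_\xi=\mu>0,\quad \mathbb E\beta_\xi\le\frac\mu4,\quad \mathbb E\zeta_\xi=0,\quad \mathbb E\|\zeta_\xi\|^2\le\sigma^2,\quad \|G_\xi(z^*)-\zeta_\xi\|\le L\varrho,$$

and, for all $z$,

$$h_\xi(z):=\langle G_\xi(z)-\zeta_\xi,z-z^*\rangle-(\alpha_\xi-\beta_\xi)\|z-z^*\|^2+2L\varrho^2\ge0. \tag{1}$$

**Definition 1 (Oracle with potential bias).** A call at $(z,\xi)$ uses fresh independent randomness and returns $g=G_\xi(z)+e$, where

$$\mathbb E[e\mid z,\xi]=J\nabla\psi_\xi(z)$$

for a $C^2$ function $\psi_\xi$ with $|\psi_\xi|\le\Delta$.

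### 2.2 The algorithms

**Algorithm 1 (Same-sample extragradient).** Put $\gamma=1/(20L)$. At iteration $k$, draw $\xi$ and obtain $g_0$ at $(z^k,\xi)$. Then obtain $g_1$ at $(z^k-\gamma g_0,\xi)$ and set $z^{k+1}=z^k-\gamma g_1$.

The second method receives $z^0$ and $R$ with $\|z^0-z^*\|\le R$. We state it in the variable $(z-z^0)/R$, with all functions divided by $LR^2$. Thus $L=R=1$, and $z^*$ lies in the unit ball $\mathcal B$.

**Algorithm 2 (Variable-metric same-sample extragradient).** For a small absolute constant $c$, put

$$N=\lceil10^6\kappa\rceil,\quad \Lambda=\ln N,\quad K=d\Lambda,\quad \eta=\frac K{100},\quad s^2=\frac{c}{K\Lambda},\quad m_0=0,\quad P_0=KI.$$

For $k=0,\dots,N-1$, write $m=m_k$, $P=P_k$, $A=A_k=P_k+KI$, and do the following.

1. Draw $\xi$, which is used in all three calls below. Draw independent $a_j,b_j\sim\mathcal N(0,s^2A^{-1})$ and put $\omega_j=a_j+Jb_j$ for $j=0,1,2$.
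2. Obtain $g_0$ at $m+\omega_0$ and set $m'=\arg\min_{u\in\mathcal B}\{\|u-m\|_A^2+\eta\langle g_0,u\rangle\}$.
3. For $j=1,2$, obtain $g_j$ at $z_j=m'+\omega_j$ and put $\ell_j(u)=\langle g_j,z_j-u\rangle$.
4. Put $p=Pa_1/2$, $\lambda=\|p\|_{P^{-1}}^2$, $\chi=\mathbf 1\{\lambda>1/36\}$ and
$$Q(u)=\|u-m\|_A^2-\eta\ell_1(u)+\big(2\eta(\ell_1(u)-\ell_2(u))-\langle p,u-m\rangle\big)^2-(1-\chi)\langle p,u-m\rangle^2 .$$
5. Set $m_{k+1}=\arg\min_{\mathcal B}Q$.
6. Put $w=2\eta(g_1-g_2)+p$ and $\tilde P=P+ww^\top-(1-\chi)pp^\top$. Set $P_{k+1}=\tilde P+tI$, where $t\ge0$ is the least number with $\operatorname{tr}(\tilde P+tI)^{-1}\le4$.

Output $\bar m=\frac1N\sum_{k<N}m_k$.

Since $\tilde P\succeq\frac{35}{36}P$ and $\nabla^2Q=2(\tilde P+KI)$, every step is well defined. Besides oracle calls, the method needs only linear algebra and convex quadratic minimization over a ball.

The design has three parts.

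- Integration by parts in $\omega_1$ bounds the effect of the bias by $\Delta$ rather than by $\|\nabla\psi_\xi\|$.
- The perturbation costs $\eta\,\mathbb E\langle g_1,\omega_1\rangle$, which is large when $\kappa\gg d$. The form $a_1+Jb_1$ makes this cost exactly equal to the first-order growth of $\ln\det P$.
- The change of metric essentially multiplies inequality (1) by a weight close to one. This step replaces convexity.

Quadratic surrogates with a Gaussian covariance tied to the metric come from bandit convex optimization (Bubeck et al., 2017; Lattimore and György, 2023; Fokkema et al., 2024). The squared term is in the spirit of the online Newton step (Hazan et al., 2007), and Step 2 is a mirror-prox step (Nemirovski, 2004). Lee and Valiant (2016) used ellipsoid-adapted Gaussian smoothing for star-convex minimization.

### 2.3 Convergence rates with a biased oracle

**Theorem 1.** Let Assumption 1 hold. Suppose that $\|\nabla\psi_\xi\|\le\vartheta$ and $\mathbb E[\|e\|^2\mid z,\xi]\le\frac1{100}\|G_\xi(z)\|^2+\nu^2$. Then Algorithm 1 satisfies

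$$\mathbb E\|z^{k+1}-z^*\|^2\le\Big(1-\frac1{80\kappa}\Big)\mathbb E\|z^k-z^*\|^2+\mathcal O\Big(\frac{\sigma^2+\nu^2}{L^2}+\varrho^2+\frac{\vartheta^2}{L\mu}\Big).$$

To reach distance $R$, this theorem needs a bias of norm $\mathcal O(\mu R)$. The next one allows a bias larger by about $\sqrt{\kappa/d}$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold with $\kappa\ge d$ and $\|z^0-z^*\|\le R$. Suppose that $\mathbb E[\langle e,u\rangle^2\mid z,\xi]\le\nu^2\|u\|^2$ for all $u$, and that

$$\max\Big\{L\varrho^2,\ \frac{\sigma^2}L,\ \frac{d\Lambda\nu^2}L,\ d\Lambda^{3/2}\Delta\Big\}\le c\mu R^2. \tag{2}$$

Then the output of Algorithm 2 is within $R/6$ of $z^*$ with probability at least $3/4$.

Both theorems are proved in Appendix A.3.

## 3 Gradient-free algorithm for SPP

We now consider $\min_x\max_y\mathbb Ef_\xi(x,y)$ and put $F_\xi=J\nabla f_\xi$.

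### 3.1 Definitions and assumptions on the objective function

**Assumption 2.** Each $F_\xi$ is $L$-Lipschitz. At the solution, $\mathbb EF_\xi(z^*)=0$ and $\mathbb E\|F_\xi(z^*)\|^2\le\sigma_*^2$. For all $z$,

$$\langle F_\xi(z)-F_\xi(z^*),z-z^*\rangle\ge(\alpha_\xi-\beta_\xi)\|z-z^*\|^2,$$

where $\alpha_\xi,\beta_\xi\in[0,L]$, $\mathbb E\alpha_\xi=\mu>0$ and $\mathbb E\beta_\xi\le\mu/4$.

This covers Theorem 2 of Statkevich et al. There $\xi$ is a uniform index, and the components have possibly negative moduli $\mu_i$ with $\bar\mu=\mathbb E\mu_i^+-4\mathbb E\mu_i^->0$. Take $L=L_{\max}$, $\alpha_i=\mu_i^+$ and $\beta_i=\min\{\mu_i^-,L_i\}$. Then $\mu\ge\bar\mu$, so our guarantees also hold with $\bar\mu$ in the bounds. The algorithms are tuned with $L$, $\mu$, $\sigma_*$ and a bound $R_0\ge\|z^0-z^*\|$.

**Definition 2 (Gradient-free oracle).** A call returns $\tilde f_\xi(z)=f_\xi(z)+\delta_\xi(z)$, where $\delta$ is an arbitrary fixed measurable function with $|\delta_\xi(z)|\le\Delta$. As in a finite sum, one sample $\xi$ may be evaluated at many points.

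An average over $B$ independent samples again satisfies Assumption 2 and Definition 2, with $\sigma_*^2/B$ in place of $\sigma_*^2$. We treat such a batch as one sample whose value costs $B$ calls.

**Definition 3 (Gradient approximation).** Let $\tau>0$, let $r$ be a reference vector determined by $(z,\xi)$, and let $U_1,\dots,U_M$ be independent $\mathcal N(0,I)$ vectors. Put

$$g=J\Big[r+\frac1M\sum_{i=1}^M\Big(\frac{\tilde f_\xi(z+\tau U_i)-\tilde f_\xi(z-\tau U_i)}{2\tau}-\langle r,U_i\rangle\Big)U_i\Big].$$

**Lemma 1.** Let Assumption 2 hold. For $U\sim\mathcal N(0,I)$, put $\phi_\xi(z)=\mathbb E_Uf_\xi(z+\tau U)$ and $\psi_\xi(z)=\mathbb E_U\delta_\xi(z+\tau U)$. Then:

1. Assumption 1 holds with $\varrho=\tau\sqrt d$, $\zeta_\xi=F_\xi(z^*)$ and $\sigma=\sigma_*$. Moreover, $\|G_\xi-F_\xi\|\le L\varrho$ everywhere.
2. The estimate $g$ satisfies Definition 1, and $\|\nabla\psi_\xi\|\le\Delta/\tau$.
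3. Given $(z,\xi)$, every unit vector $u$ satisfies
$$\operatorname{Var}\langle g,u\rangle\le\frac1M\Big(24L^2\varrho^2+24\|r-\nabla f_\xi(z)\|^2+\frac{2\Delta^2}{\tau^2}\Big).$$

### 3.2 The gradient-free algorithms

**Method (a)** is Algorithm 1 with the estimate of Definition 3, using $r=0$, $M=4800d$ and geometrically growing batches.

**Method (b)** is Algorithm 2 with the same estimate, using $M=d$. Here $r$ is the vector of central coordinate differences of $\tilde f_\xi$ with step $\tau$. The algorithm is restarted with halved radii. At each restart several copies run in parallel, and one output is chosen by majority, as in Nemirovski and Yudin (1983).

In both methods, all values needed for one estimate can be requested at once. The remaining parameters are given in Appendix A.4.

### 3.3 Convergence under deterministic noise

**Theorem 3 (Main result).** There is an absolute constant $c_0>0$ with the following property. Let Assumption 2 hold and $0<\varepsilon\le R_0^2/2$. In both cases below, the output satisfies $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ after

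$$N=\mathcal O\Big(\kappa\ln\frac{R_0^2}\varepsilon\Big)$$

sequential iterations.

**(a)** If $\displaystyle\Delta\le\frac{c_0\mu\varepsilon}{\sqrt{\kappa d}}$, Method (a) uses $\displaystyle T=\mathcal O\Big(d\kappa\ln\frac{R_0^2}\varepsilon+\frac{d\sigma_*^2}{\mu^2\varepsilon}\Big)$ calls.

**(b)** If $\kappa\ge d$ and $\displaystyle\Delta\le\frac{c_0\mu\varepsilon}{d\ln^{3/2}(3\kappa)}$, Method (b) uses $\displaystyle T=\mathcal O\Big(d\kappa\ln^2\frac{R_0^2}\varepsilon+\frac{d\sigma_*^2}{\mu^2\varepsilon}\Big)$ calls.

For $\kappa<d$, the noise level of (b) is already covered by (a).

**Comparison of noise levels.** In the noise bound of Statkevich et al., the minimum is always attained by its second argument. Their condition is therefore $\Delta\le\bar\mu^2\varepsilon/(L_{\max}d)$, as recorded in Table 1.

**Comparison of oracle calls.** Their stated $T$ is additive in $d$ and $\kappa\ln(R_0^2/\varepsilon)$, whereas ours contains the product. The additive bound cannot hold. For one component and $\kappa=2$, it would give $\mathcal O(d+\ln(R_0^2/\varepsilon))$ calls. By Dorn et al. (2026, Theorem 2.5), reaching function gap $\varepsilon'\le LR_0^2/128^2$ with probability $2/3$ on $L$-smooth, $L/2$-strongly convex functions takes $\Omega(d\ln(LR_0^2/\varepsilon'))$ exact values. By Markov's inequality, mean squared accuracy $\varepsilon$ gives such a gap with $\varepsilon'=3L\varepsilon/2$.

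The appropriate benchmark is the $\mathcal O(d\kappa\ln\frac1\varepsilon)$ count of Sadiev et al. (2021) for deterministic strongly-convex-strongly-concave problems. Part (a) matches it, and part (b) loses one logarithm.

**Importance sampling.** For a sum of $n$ components with mean smoothness $\bar L$, sample $i$ with probability $p_i=(L_i+\bar L)/(2n\bar L)$ and use $f_i/(np_i)$, as in Needell et al. (2016). This keeps $\mu$, at most doubles $\sigma_*^2$ and $\Delta$, and gives Theorem 3 with $L=2\bar L$.

### 3.4 The limit of admissible noise

**Theorem 4.** Let $\kappa\ge2$, $\Lambda_T=\ln(4T+4)$, $d\ge16\Lambda_T$ and

$$\Delta\ge1400\,\mu\varepsilon\Big(\sqrt{\frac{\Lambda_T}{\kappa d}}+\frac{\Lambda_T}d\Big).$$

For every randomized algorithm with at most $T$ calls, there are an $L$-smooth, $\mu$-strongly-convex-strongly-concave function with $\|z^*\|\le5\sqrt\varepsilon$ and an oracle as in Definition 2 for which $\mathbb E\|\hat z-z^*\|^2>\varepsilon$.

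This scale and the hidden-cone argument are due to Risteski and Li (2016) and Pasechnyuk-Vilensky et al. (2026, Theorem III.4). The latter also use a tangential-gradient estimate, as we do. Their statements concern function gaps and queries in a ball, so we include a short proof for distances and unrestricted queries.

## 4 Conclusion

Theorems 3 and 4 determine the admissible noise for polynomial query budgets, up to logarithms. It decreases like $\kappa^{-1/2}$ until $\kappa$ reaches $d$, and then stays at $\mu\varepsilon/d$. The threshold is the same for strongly-convex-strongly-concave problems and for the non-monotone stochastic class of Assumption 2.

We do not prove that the term $d\kappa$ in $T$ is optimal. The exact logarithmic factors also remain open, as does the case where each sample can be evaluated only at a bounded number of points.

## A Appendix

### A.1 Basic Inequalities

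For $Z\sim\mathcal N(0,C)$ we use Gaussian integration by parts,

$$\mathbb E\langle\nabla\varphi(Z),u\rangle=\mathbb E[\varphi(Z)\langle C^{-1}Z,u\rangle],$$

and the Poincaré inequality $\operatorname{Var}\varphi(Z)\le\|C\|\,\mathbb E\|\nabla\varphi(Z)\|^2$.

If $Z'$ is an independent copy of $Z$ and $q\ge2$, the Maurey–Pisier inequality (Pisier, 1986) gives

$$\|\varphi(Z)-\varphi(Z')\|_{L^q}\le\frac\pi2\sqrt{q\|C\|}\;\|\nabla\varphi(Z)\|_{L^q}. \tag{3}$$

For $w$ uniform on the unit sphere of $\mathbb R^n$ and fixed $x$, we have $\mathbb P(|\langle w,x\rangle|>\theta\|x\|)\le2e^{-n\theta^2/2}$ (Ball, 1997).

### A.2 Auxiliary Results

**Lemma A.1.** Let Assumption 1 hold. If $m$ is fixed and $m'$ is random, possibly dependent on $\xi$, then

$$\mathbb E\big[(\alpha_\xi-\beta_\xi)\|m'-z^*\|^2+\langle\zeta_\xi,m'-z^*\rangle\big]\ge\frac\mu4\|m-z^*\|^2-6L\,\mathbb E\|m'-m\|^2-\frac{\sigma^2}{4L}.$$

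*Proof.* Young's inequality gives

$$\tfrac34\|m-z^*\|^2-3\|m'-m\|^2\le\|m'-z^*\|^2\le2\|m-z^*\|^2+2\|m'-m\|^2.$$

Now use $\mathbb E(\frac34\alpha_\xi-2\beta_\xi)\ge\mu/4$ and $3\alpha_\xi+2\beta_\xi\le5L$. Finally,

$$\mathbb E\langle\zeta_\xi,m'-z^*\rangle=\mathbb E\langle\zeta_\xi,m'-m\rangle\ge-\frac{\sigma^2}{4L}-L\,\mathbb E\|m'-m\|^2.\qquad\square$$

**Lemma A.2.** For vectors $y,\bar p$, put $\Gamma=\|y\|^2$, $\lambda=\|\bar p\|^2$ and $\chi=\mathbf 1\{\lambda>1/36\}$. Then

$$\ln\det\big(I+(y+\bar p)(y+\bar p)^\top-(1-\chi)\bar p\bar p^\top\big)\ge2\langle y,\bar p\rangle+\frac\Gamma2-3\Big(\Gamma-\frac1{16}\Big)_+-5\lambda\chi .$$

*Proof.* Put $t=\langle y,\bar p\rangle$. If $\chi=1$, the left side is nonnegative. Since $2t\le\lambda+\Gamma$, the right side is at most $\frac3{32}-4\lambda<0$.

If $\chi=0$, the determinant equals $(1+t)^2+(1-\lambda)\Gamma$. This is at least $1+x$, where

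$$x=2t+(1-\lambda)\Gamma\ge-\frac\lambda{1-\lambda}\ge-\frac12.$$

For $\Gamma\le1/8$ we have $x^2\le8\lambda\Gamma+\Gamma/4$. Hence $\ln(1+x)\ge x-x^2\ge2t+\Gamma/2$.

For $\Gamma>1/8$ we have $|2t|\le\sqrt\Gamma/3\le0.95\,\Gamma$. Then $x\ge0$, while the right side is negative. $\square$

### A.3 Extragradient algorithms with bias: missing proofs

#### Proof of Theorem 1

Condition on $z=z^k$. Put $z'=z-\gamma g_0$ and $S=\mathbb E\|g_0\|^2$. Expanding the square gives

$$\|z^{k+1}-z^*\|^2=\|z-z^*\|^2-2\gamma\langle g_1,z'-z^*\rangle+\gamma^2\|g_1-g_0\|^2-\gamma^2\|g_0\|^2.$$

The bias changes $\mathbb E\langle g_1,z'-z^*\rangle$ by at most $\vartheta(\|z-z^*\|+\gamma\sqrt S)$. So (1), Lemma A.1 and Young's inequality yield

$$\mathbb E\langle g_1,z'-z^*\rangle\ge\frac\mu8\|z-z^*\|^2-7L\gamma^2S-\frac{\sigma^2}{4L}-2L\varrho^2-\frac{3\vartheta^2}\mu.$$

The assumption on $e$ implies $\|G_\xi(z)\|_{L^2}\le\frac{10}9(\sqrt S+\nu)$. Also $\|G_\xi(z')-G_\xi(z)\|_{L^2}\le\sqrt S/20$. Therefore

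$$\|g_1-g_0\|_{L^2}\le\frac{\sqrt S}{20}+\frac29(\sqrt S+\nu)+\frac{\sqrt S}{200}+2\nu\le0.3\sqrt S+3\nu.$$

After substitution, the coefficient of $\gamma^2S$ is at most $0.7+0.18-1<0$. The remaining terms give the claim. $\square$

#### Proof of Theorem 2

We use the units $L=R=1$. Then $\mu=1/\kappa\le1/d$, and (2) reads

$$\max\{\varrho^2,\ \sigma^2,\ K\nu^2,\ K\sqrt\Lambda\,\Delta\}\le c\mu. \tag{4}$$

Constants in $\mathcal O(\cdot)$ do not depend on $c$. By construction,

$$m,m'\in\mathcal B,\qquad A\succeq P,\qquad A\succeq KI,\qquad \operatorname{tr}A^{-1}\le1,\qquad \operatorname{tr}P^{-1}\le4.$$

Define the potential

$$\Phi_k=\|m_k-z^*\|_{A_k}^2-\ln\det(P_k/K).$$

Steps 1–7 show that, whenever $\|m_k-z^*\|_{A_k}^2\le56K$,

$$\mathbb E[\Phi_{k+1}\mid\text{past}]\le\Phi_k-\frac{\eta\mu}4\|m_k-z^*\|^2+\frac KN. \tag{5}$$

In these steps we condition on the past and omit the index $\xi$. Let $e_j$ be the oracle error in $g_j$, and put

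$$v=z^*-m,\qquad X=2\langle Pa_1,v\rangle,\qquad S=\mathbb E\|m'-m\|_A^2,\qquad H=|h(z_1)-h(z_2)|,$$

$$\Gamma=4\eta^2\|g_1-g_2\|_{P^{-1}}^2,\qquad \Gamma_0=4\eta^2\|G(z_1)-G(z_2)\|_{P^{-1}}^2.$$

The vectors $a_1,b_1,a_2,b_2$ are independent of $(\xi,m')$.

**Step 1: tails.** Let $q=4\Lambda$. We claim that each $W\in\{|X|,\sqrt\lambda,KH,\sqrt{\Gamma_0}\}$ satisfies $\|W\|_{L^q}=\mathcal O(\sqrt c)$.

- $X$ is centered Gaussian with variance $4s^2\|Pv\|_{A^{-1}}^2\le4s^2\|v\|_A^2\le224c/\Lambda$.
- We have $\sqrt\lambda\le\|a_1\|_A$, whose $L^q$ norm is $\mathcal O(s(\sqrt d+\sqrt q))=\mathcal O(\sqrt c)$. The same estimate gives $\|\omega_j\|_{L^q}=\mathcal O(\sqrt c)$.
- The covariance of $\omega_j$ has norm at most $\varsigma^2:=2s^2/K=2c/(K^2\Lambda)$. Also $\|\nabla h(z)\|\le4\|z-z^*\|+\varrho$. Inequality (3), applied given $(\xi,m')$, yields $\|H\|_{L^q}=\mathcal O(\sqrt q\,\varsigma)=\mathcal O(\sqrt c/K)$.
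- Write $P^{-1}=\sum_i\theta_iu_iu_i^\top$ with unit vectors $u_i$ and $\sum_i\theta_i\le4$. Apply (3) to each $1$-Lipschitz function $\langle G,u_i\rangle$. The triangle inequality in $L^{q/2}$ gives $\|\Gamma_0\|_{L^{q/2}}=\mathcal O(\eta^2q\varsigma^2)=\mathcal O(c)$.

For small $c$ and $0\le i\le4$, it follows that

$$\mathbb E[W^i\mathbf 1\{W>1/6\}]\le\mathbb E(6W)^{4\Lambda}\le(ce^{-2})^\Lambda\le c^2\mu^2. \tag{6}$$

The bound on $\nabla h$ and the equality $h(z^*)=2\varrho^2$ also give $\|h(z_1)\|_{L^2}=\mathcal O(1)$.

**Step 2: a pathwise bound.** Up to the value of $t$ chosen by the algorithm, the function $t\|m_{k+1}-z^*\|^2-\ln\det(\tilde P+tI)$ has derivative at most $4-\operatorname{tr}(\tilde P+tI)^{-1}\le0$. So adding $tI$ does not increase the potential. Since $m_{k+1}$ minimizes $Q$ over $\mathcal B\ni z^*$,

$$\Phi_{k+1}\le Q(z^*)-Q(m_{k+1})-\ln\det(\tilde P/K).$$

We bound the three terms in turn. With $\ell_j^*=\ell_j(z^*)$,

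$$Q(z^*)=\|v\|_A^2-\eta\ell_1^*-\eta X(\ell_1^*-\ell_2^*)+4\eta^2(\ell_1^*-\ell_2^*)^2+\chi X^2/16.$$

For $u\in\mathcal B$, the definition of $m'$ gives

$$\|u-m\|_A^2+\eta\langle g_0,u-m'\rangle\ge\|m'-m\|_A^2+\|u-m'\|_A^2.$$

The term $(1-\chi)\langle p,u-m\rangle^2\le\|u-m\|_A^2/36$ is at most half of this right side. Drop the nonnegative square in $Q$ and minimize over $u-m'$. This yields

$$Q(m_{k+1})\ge\tfrac12\|m'-m\|_A^2-\tfrac{\eta^2}2\|g_1-g_0\|_{A^{-1}}^2-\eta\langle g_1,\omega_1\rangle.$$

Lemma A.2, with $y=2\eta P^{-1/2}(g_1-g_2)$ and $\bar p=P^{-1/2}p$, gives

$$\ln\det\tilde P-\ln\det P\ge2\eta\langle g_1-g_2,a_1\rangle+\Gamma/2-3(\Gamma-1/16)_+-5\lambda\chi.$$

**Step 3: cancellation.** The vector $a_1$ is centered and independent of $(g_2,z_2)$. Hence $\mathbb E[X\ell_2^*]=0$ and $\mathbb E\langle g_2,a_1\rangle=0$.

For every $t$, the pair $(a_1\cos t+b_1\sin t,\ b_1\cos t-a_1\sin t)$ has the same law as $(a_1,b_1)$. Differentiate the conditional expectation of $(\phi+\psi)(m'+a_1+Jb_1)$ along this rotation at $t=0$. We obtain

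$$0=\mathbb E\langle\nabla(\phi+\psi)(z_1),b_1-Ja_1\rangle=\mathbb E\langle g_1,Jb_1-a_1\rangle.$$

Thus $\mathbb E\langle g_1,\omega_1\rangle=2\mathbb E\langle g_1,a_1\rangle$, and the two corresponding terms of Step 2 cancel.

The remainder terms are small. By (6) and Cauchy–Schwarz, $\mathbb E\lambda\chi$ and $\mathbb E\chi X^2$ are $\mathcal O(c\mu)$. Moreover,

$$(\Gamma-1/16)_+\le2\Gamma_0\mathbf 1\{\Gamma_0>1/32\}+8\eta^2\|e_1-e_2\|_{P^{-1}}^2.$$

Since $\mathbb E\|e_j\|_{P^{-1}}^2\le4\nu^2$, this has expectation $\mathcal O(cK\mu)$. Altogether,

$$\begin{aligned}\mathbb E\Phi_{k+1}-\Phi_k\le{}&-\eta\,\mathbb E[(1+X)\ell_1^*]+4\eta^2\mathbb E(\ell_1^*-\ell_2^*)^2-\frac S2\\&+\frac{\eta^2}2\mathbb E\|g_1-g_0\|_{A^{-1}}^2-\frac12\mathbb E\Gamma+\mathcal O(cK\mu).\end{aligned} \tag{7}$$

**Step 4: the extrapolation error.** In this step write $|Y|=(\mathbb E\|Y\|_{A^{-1}}^2)^{1/2}$. Then $|e_j|\le\nu$ and $|G(m'+\omega_j)-G(m+\omega_j)|\le\sqrt S/K$.

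The differences $G(m+\omega_1)-G(m+\omega_0)$ and $G(m+\omega_1)-G(m+\omega_2)$ have the same law. The triangle inequality therefore gives

$$|g_1-g_0|\le|g_1-g_2|+3\sqrt S/K+4\nu.$$

Square this and use $\mathbb E\Gamma\ge4\eta^2|g_1-g_2|^2$:

$$\frac{\eta^2}2|g_1-g_0|^2\le\frac12\mathbb E\Gamma+\frac S{100}+\mathcal O(cK\mu). \tag{8}$$

**Step 5: the bias.** Condition on $(\xi,m')$. Since $\nabla_{b_1}\psi(z_1)=J\nabla\psi(z_1)$ and $\nabla_{a_1}\psi(z_1)=\nabla\psi(z_1)$,

$$\langle J\nabla\psi(z_1),z_1-z^*\rangle=\langle\nabla_{b_1}\psi(z_1),m'-z^*+a_1\rangle+\langle\nabla_{a_1}\psi(z_1),b_1\rangle.$$

Multiply by $1+X$. Integrate the first term by parts in $b_1$ and the second in $a_1$. The conditional mean of $(1+X)\langle e_1,z_1-z^*\rangle$ then equals

$$\mathbb E\Big[\psi(z_1)\Big(\frac{1+X}{s^2}\langle Ab_1,m'-z^*+2a_1\rangle-2\langle Pb_1,v\rangle\Big)\Big].$$

The variables $s^{-2}\langle Ab_1,m'-z^*\rangle$ and $s^{-2}\langle Ab_1,a_1\rangle$ have conditional $L^2$ norms $\|m'-z^*\|_A/s$ and $\sqrt d$. Both $X$ and $2\langle Pb_1,v\rangle$ have $L^2$ norm at most $1$. So the conditional mean is at most

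$$\Delta\big(2\|m'-z^*\|_A/s+4\sqrt d+1\big)$$

in absolute value. Now $\mathbb E\|m'-z^*\|_A\le\sqrt{56K}+\sqrt S$, and (4) gives $\Delta\sqrt K/s\le\sqrt c\,\mu$. Therefore

$$\big|\mathbb E[(1+X)\langle e_1,z_1-z^*\rangle]\big|\le\mathcal O(\sqrt c\,\mu)\big(1+\sqrt{S/K}\big)\le\frac SK+\mathcal O(\sqrt c\,\mu). \tag{9}$$

**Step 6: the drift.** By the definition of $h$,

$$\ell_j^*=h(z_j)+(\alpha-\beta)\|z_j-z^*\|^2+\langle\zeta,z_j-z^*\rangle-2\varrho^2+\langle e_j,z_j-z^*\rangle. \tag{10}$$

Since $h\ge0$, inequality (6) and Cauchy–Schwarz give

$$\mathbb E[(1+X)h(z_1)]\ge\tfrac12\mathbb Eh(z_1)-\mathcal O(c\mu).$$

Odd Gaussian moments vanish, so given $(\xi,m')$,

$$\mathbb E[(1+X)\|z_1-z^*\|^2]=\|m'-z^*\|^2+\mathbb E\|\omega_1\|^2+2\langle\mathbb E[X\omega_1],m'-z^*\rangle=\|m'-z^*\|^2+\mathcal O(c).$$

The $\mathcal O(c)$ term contributes $\mathcal O(c\mu)$, because $\mathbb E(\alpha+\beta)\le5\mu/4$. Independence and $\mathbb E\zeta=0$ give $\mathbb E[(1+X)\langle\zeta,z_1-z^*\rangle]=\mathbb E\langle\zeta,m'-z^*\rangle$.

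Apply Lemma A.1 with $\mathbb E\|m'-m\|^2\le S/K$, and then (9):

$$\mathbb E[(1+X)\ell_1^*]\ge\frac12\mathbb Eh(z_1)+\frac\mu4\|v\|^2-\frac{7S}K-\mathcal O(\sqrt c\,\mu). \tag{11}$$

**Step 7: the squared term.** Subtract the two versions of (10). Apart from $h(z_1)-h(z_2)$, there are three kinds of terms.

- The quadratic part has second moment $\mathcal O(\varsigma^2)\,\mathbb E(\alpha-\beta)^2=\mathcal O(\varsigma^2\mu)$, by (3).
- The part containing $\zeta$ has second moment at most $2\varsigma^2\sigma^2$.
- The oracle errors have second moment $\mathcal O(\nu^2)$.

All three are $\mathcal O(c\mu/K)$. Nonnegativity of $h$ gives $H\le h(z_1)+h(z_2)$. Splitting at $H=1/K$ and using (6),

$$\mathbb EH^2\le\frac2K\mathbb Eh(z_1)+\frac{c^2\mu^2}{K^2}.$$

Hence

$$4\eta^2\mathbb E(\ell_1^*-\ell_2^*)^2\le0.16\,\eta\,\mathbb Eh(z_1)+\mathcal O(cK\mu). \tag{12}$$

Insert (8), (11) and (12) into (7). The coefficient of $S$ is $-0.5+0.01+0.07<0$, and that of $\mathbb Eh(z_1)$ is also negative. The total error is $\mathcal O(\sqrt c\,K\mu)$, which is at most $K/N$ for small $c$. This proves (5).

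**Step 8: growth of the metric.** Let $N_0$ be the first $k$ with $\|m_k-z^*\|_{A_k}^2>56K$, capped at $N$. Evaluating $\tilde P$ on unit vectors and using $t\le d/4$ gives

$$\|P_{k+1}\|^{1/2}\le(1+\chi\sqrt\lambda)\|P_k\|^{1/2}+2\eta\|g_1-g_2\|+\sqrt K/2.$$

For $k<N_0$, inequality (6) gives $\mathbb E\chi\sqrt\lambda\le1/N$. Since $d\mu\le1$, we also have $\mathbb E\|g_1-g_2\|\le2s+2\sqrt d\,\nu\le4\sqrt{c/K}$. Thus

$$\mathbb E\big[\|P_{k+1}\|^{1/2}\mid\text{past}\big]\le(1+1/N)\|P_k\|^{1/2}+\sqrt K.$$

It follows that $\mathbb E\|P_{N_0}/K\|^{1/2}\le3(N+1)\le N^2$. By Jensen's inequality,

$$\mathbb E\ln\det(P_{N_0}/K)\le2d\ln N^2=4K.$$

**Step 9: conclusion.** Sum (5) over $k<N_0$ and use $\Phi_0\le2K$:

$$\mathbb E\|m_{N_0}-z^*\|_{A_{N_0}}^2+\frac{\eta\mu}4\,\mathbb E\sum_{k<N_0}\|m_k-z^*\|^2\le7K.$$

Markov's inequality gives $\mathbb P(N_0<N)\le1/8$ and

$$\mathbb P\Big(\frac1N\sum_{k<N_0}\|m_k-z^*\|^2>\frac1{36}\Big)\le\frac{36\cdot2800}{\mu N}<\frac18.$$

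Outside these two events, $\|\bar m-z^*\|\le1/6$. $\square$

### A.4 Main result: missing proofs

#### Proof of Lemma 1

We have $G_\xi(z)=\mathbb E_UF_\xi(z+\tau U)$. So $G_\xi$ is $L$-Lipschitz and within $L\varrho$ of $F_\xi$. Further,

$$\begin{aligned}\langle G_\xi(z)-\zeta_\xi,z-z^*\rangle&=\mathbb E_U\langle F_\xi(z+\tau U)-\zeta_\xi,z+\tau U-z^*\rangle-\tau\,\mathbb E_U\langle F_\xi(z+\tau U)-F_\xi(z),U\rangle\\&\ge(\alpha_\xi-\beta_\xi)(\|z-z^*\|^2+\varrho^2)-L\varrho^2.\end{aligned}$$

Since $\beta_\xi\le L$, this gives (1) and proves part 1.

Differentiating the Gaussian density gives $\nabla\mathbb E_U\varphi(z+\tau U)=\mathbb E_U[\varphi(z+\tau U)U]/\tau$ for measurable $\varphi$ of polynomial growth. Applying this to $f_\xi$ and $\delta_\xi$ proves part 2.

For part 3, put

$$D(U)=\frac{f_\xi(z+\tau U)-f_\xi(z-\tau U)}{2\tau}-\langle r,U\rangle.$$

This function is odd, and $\|\nabla D(U)\|\le L\tau\|U\|+\|r-\nabla f_\xi(z)\|$. Integration by parts gives

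$$\mathbb E[D^2\langle U,u\rangle^2]=\mathbb ED^2+2\mathbb E[D\langle U,u\rangle\,\partial_uD].$$

By the Young and Poincaré inequalities,

$$\mathbb E[D^2\langle U,u\rangle^2]\le2\mathbb ED^2+4\mathbb E\|\nabla D\|^2\le12\big(L^2\varrho^2+\|r-\nabla f_\xi(z)\|^2\big).$$

The noise changes $D$ by at most $\Delta/\tau$. Use $(a+b)^2\le2a^2+2b^2$ and the independence of the $M$ summands. $\square$

#### Proof of Theorem 3(a)

Put $\rho=1-1/(80\kappa)$ and choose

$$\tau^2=\frac{c_0\varepsilon}{\kappa d},\qquad N=\Big\lceil80\kappa\ln\frac{2R_0^2}\varepsilon\Big\rceil,\qquad B_k=1+\Big\lfloor\frac{\sigma_*^2}{c_0L\mu\varepsilon}\,\rho^{(N-1-k)/2}\Big\rfloor.$$

We have $\|\nabla f_\xi\|^2\le2\|G_\xi\|^2+2L^2\varrho^2$. Sum the variance bound of Lemma 1 over an orthonormal basis, with $r=0$ and $M=4800d$, and add the squared bias. This verifies the hypotheses of Theorem 1 with

$$\varrho^2=\frac{c_0\varepsilon}\kappa,\qquad \vartheta^2=\frac{\Delta^2}{\tau^2}\le c_0\mu^2\varepsilon,\qquad \nu^2=\mathcal O(L^2\varrho^2+\vartheta^2),\qquad \sigma^2=\frac{\sigma_*^2}{B_k}.$$

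Unroll the recursion and use $\sum_{j\ge0}\rho^{j/2}\le160\kappa$:

$$\mathbb E\|z^N-z^*\|^2\le\rho^NR_0^2+\mathcal O\Big(\frac{c_0\varepsilon}\kappa\Big)\sum_{j\ge0}\rho^{j/2}\le\frac\varepsilon2+\mathcal O(c_0\varepsilon).$$

This is at most $\varepsilon$ for small $c_0$. The number of calls is

$$\mathcal O\Big(d\sum_kB_k\Big)=\mathcal O\Big(dN+\frac{d\sigma_*^2}{\mu^2\varepsilon}\Big).\qquad\square$$

#### Proof of Theorem 3(b)

Since $\Lambda=\mathcal O(\ln(3\kappa))$ and $\Delta$ is only an upper bound, for small $c_0$ we may take

$$\Delta=\frac{c\mu\varepsilon}{324\,d\Lambda^{3/2}},\qquad \tau^2=\frac\Delta L.$$

The central differences satisfy $\|r-\nabla f_\xi(z)\|\le\sqrt d\,(L\tau/2+\Delta/\tau)=\frac32L\varrho$. Lemma 1 with $M=d$ then gives

$$\mathbb E[\langle e,u\rangle^2\mid z,\xi]\le81L\Delta\|u\|^2,\qquad L\varrho^2=d\Delta.$$

Hence (2) holds for every $R$ with $R^2\ge\varepsilon/4$, if the batch size is $B(R)=1+\lfloor\sigma_*^2/(cL\mu R^2)\rfloor$.

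Put $R_j=2^{-j}R_0$, and let $j_*$ be the least index with $4R_{j_*}^2\le\varepsilon$. At stage $j<j_*$, run $24(j_*-j)$ independent copies of Algorithm 2 from the current point, with radius $R_j$ and batch size $B(R_j)$. Move to an output that has more than half of all outputs within distance $R_j/3$. If there is none, move to any output.

Suppose the current point is within $R_j$ of $z^*$. By Theorem 2 and Hoeffding's inequality, more than half of the outputs are within $R_j/6$ of $z^*$, except with probability at most $e^{-3(j_*-j)}\le16^{-(j_*-j)}$. When this happens, the selected point is within $R_j/2$ of $z^*$.

Stage $i$ always moves the point by at most $R_i$. So if the first failure is at stage $j$, the final error is at most $3R_j$. Consequently,

$$\mathbb E\|\hat z-z^*\|^2\le R_{j_*}^2\Big(1+9\sum_{i\ge1}4^i16^{-i}\Big)=4R_{j_*}^2\le\varepsilon.$$

There are $\mathcal O(\kappa j_*)$ sequential iterations, and

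$$T=\mathcal O\Big(d\kappa\sum_{j<j_*}(j_*-j)B(R_j)\Big)=\mathcal O\Big(d\kappa j_*^2+\frac{d\sigma_*^2}{\mu^2\varepsilon}\Big).\qquad\square$$

#### Proof of Theorem 4

By exchanging the players, assume $d_x\ge d/2$. Put

$$\kappa'=\kappa-1\ge1,\qquad \theta=2\sqrt{\Lambda_T/d}\le\tfrac12,\qquad r=2\theta+1/\sqrt{\kappa'}\le2.$$

For a unit vector $w\in\mathbb R^{d_x}$, define

$$H_w(x)=\max_v\Big\{\langle v,x\rangle-\frac{\|v\|^2}{2\kappa'}-\max\{r\|v\|,\,1+\langle w,v\rangle\}\Big\},\qquad f_w(x,y)=\frac{\|x\|^2}2+H_w(x)-\frac{\|y\|^2}2.$$

The function $H_w$ is convex and $\kappa'$-smooth, and its gradient is the maximizer $v$. So $f_w$ is $\kappa$-smooth and $1$-strongly-convex-strongly-concave.

By duality and symmetry, its saddle point is $(tw,0)$, where $t$ minimizes

$$\tfrac12(1+1/\kappa')t^2+\max\{r|t|,1-t\}.$$

This convex function decreases on $[0,1/3]$ and increases on $[1,\infty)$. Hence $t\in[1/3,1]$.

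Call $x$ *equatorial* if $|\langle w,x\rangle|\le\theta\|x\|$. Let $H_0(x)$ be the value of $H_w$ at a point of norm $\|x\|$ orthogonal to $w$. By symmetry, $H_0$ does not depend on $w$. We claim that

$$|H_w(x)-H_0(x)|\le7r\theta\quad\text{for all equatorial }x. \tag{13}$$

*Case $\|x\|\ge3r$.* Replace the inner maximum by $r\|v\|$, which can only increase the objective. The new maximizer is $v=\kappa'(\|x\|-r)x/\|x\|$. It satisfies $(r-\theta)\|v\|\ge r^2\kappa'\ge1$, so the replacement is exact at $v$. Thus $H_w(x)=\kappa'(\|x\|-r)^2/2=H_0(x)$.

*Case $\|x\|<3r$.* The optimality condition gives $v=ax-bw$ with $a,b\ge0$, where $b>0$ only if $1+\langle w,v\rangle\ge r\|v\|$. In that event,

$$b=a\langle w,x\rangle-\langle w,v\rangle\le\theta(\|v\|+b)+1-r\|v\|\le\theta b+1,$$

so $b\le2$. Hence the component of $\nabla H_w(x)$ orthogonal to $x$ has norm at most $2$. The shortest spherical arc from $x$ to $w^\perp$ stays equatorial and has length at most $3r\arcsin\theta\le\pi r\theta$. Integrating along it proves (13).

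Let the oracle use $H_0$ in place of $H_w$ at equatorial points, and be exact elsewhere. Draw $w$ uniformly from the sphere. Consider the run of the algorithm in which $H_0$ is used everywhere. Its queries and output do not depend on $w$, so they are all equatorial with probability at least

$$1-2(T+1)e^{-d\theta^2/4}=\tfrac12.$$

On this event the real run is identical, and its squared error is at least $t^2(1-\theta^2)\ge1/12$. So some $w$ gives expected squared error at least $1/24$.

Finally, replace $f_w(z)$ by $25\mu\varepsilon f_w(z/(5\sqrt\varepsilon))$ and rescale the oracle in the same way. The expected squared error becomes at least $25\varepsilon/24>\varepsilon$. The noise is at most

$$175\,\mu\varepsilon r\theta\le1400\,\mu\varepsilon\Big(\sqrt{\frac{\Lambda_T}{\kappa d}}+\frac{\Lambda_T}d\Big).\qquad\square$$
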